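# Sharp Tauberian Theorems for the Cyclic and Simultaneous Iterative Methods for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The cyclic and simultaneous methods of Wen, Peng and Tang converge weakly on consistent multiple-sets split feasibility problems in Hilbert spaces. We ask whether averaging the iterates can give strong convergence when the iterates lack it. For means with prescribed nonnegative weights of infinite sum, we find a necessary and sufficient condition on the weights for this to happen on some problem. There is one condition for the self-adaptive step size, and another, on a logarithmic time scale, for the class of bounded admissible step sizes. We also characterize the weights whose means are always asymptotic to the iterates. In particular, arithmetic means can restore strong convergence under the self-adaptive step size, but never when the admissible step sizes are bounded. The latter conclusion also holds for every finite composition of proximal mappings that has a fixed point, which extends a result of Bauschke and Tung for two mappings.

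**Keywords** Multiple-sets split feasibility problem · Self-adaptive step size · Weighted means · Tauberian theorem · Strong convergence

**Mathematics Subject Classification** 90C25 · 47J25 · 40E05

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a point in finitely many closed convex sets whose image under a bounded linear operator lies in finitely many others. Xu [2] solved it by cyclic and simultaneous iterations with a fixed step size. López et al. [3] used a self-adaptive step size for the problem with two sets, and Wen, Peng and Tang [4] carried this step size over to the cyclic and simultaneous iterations. These methods converge weakly on consistent problems. They include alternating projections, so by Hundal's example [5] the convergence need not be strong; see also [6].

A simple remedy to try is to leave the iteration unchanged and report a weighted mean of the iterates. Two recent papers of Bauschke and Tung examine this for arithmetic means. In [7] they construct a firmly nonexpansive mapping, which is not a proximal mapping, with an orbit that converges only weakly while its means converge strongly. In [8] they show that this cannot happen for a composition of two proximal mappings with a fixed point, because the difference between the iterates and their means tends to zero. Their proof uses an objective function that decreases along the iteration. For three or more sets, no corresponding variational description of the limit cycles exists [9]. Neither paper treats self-adaptive step sizes or other weights.

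The purpose of this paper is to determine which weights can restore strong convergence for the methods of [2, 4] on consistent problems. Cut the time axis at the moments when the total weight first reaches $q,q^2,q^3,\dots$. With the self-adaptive step size, averaging succeeds on some problem where the iterates fail if and only if, for every $q>1$, the reciprocals of the lengths of these intervals are summable. For the class of bounded admissible step sizes, which includes those of [2], the same criterion holds with lengths measured in $\log n$. In both cases, the means are always asymptotic to the iterates if and only if the lengths are bounded for $q=2$. The results for bounded step sizes also cover all finite compositions of proximal mappings with a fixed point.

The proofs rest on bounds for the speed of an orbit and on examples that attain every speed these bounds allow. The examples use the Gaussian curve of [7, 8] and the idea, taken from those papers, of placing points on the rays through that curve. Our comparison with an earlier iterate of small residual follows an idea of Hanke, Neubauer and Scherzer [10]. The use of slow oscillation as a Tauberian condition is classical [11].

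Section 2 contains the definitions and lemmas. We treat the self-adaptive step size in Sect. 3 and bounded step sizes in Sect. 4. In Sect. 5 we apply the criteria to specific weights, and Sect. 6 concludes the paper.

## 2 Preliminaries

All Hilbert spaces are real. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the projection onto $C$, and $d(x,C)$ for the distance from $x$ to $C$. The MSSFP is to find

$$x^*\in\bigcap_{i=1}^t C_i\quad\text{such that}\quad Ax^*\in\bigcap_{j=1}^r Q_j, \tag{1}$$

where $C_i\subseteq H_1$ and $Q_j\subseteq H_2$ are closed and convex, and $A:H_1\to H_2$ is a nonzero bounded linear operator. *The solution set $\Omega$ is always assumed to be nonempty.* For $\beta_j>0$, put

$$p(x)=\frac12\sum_{j=1}^r\beta_j\,d(Ax,Q_j)^2,\qquad \nabla p(x)=\sum_{j=1}^r\beta_jA^*(I-P_{Q_j})Ax .$$

By the Cauchy–Schwarz inequality, $\|\nabla p\|^2\le 2Lp$, where $L=\|A\|^2\sum_j\beta_j$. The cyclic and simultaneous schemes are

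$$x_{n+1}=P_{C_{[n]}}\bigl(x_n-\lambda_n\nabla p(x_n)\bigr), \tag{2}$$

$$x_{n+1}=\sum_{i=1}^t w_iP_{C_i}\bigl(x_n-\lambda_n\nabla p(x_n)\bigr), \tag{3}$$

where $[n]=(n\bmod t)+1$, $w_i>0$ and $\sum_i w_i=1$. The self-adaptive step size of [4] is

$$\lambda_n=\frac{\rho_n\,p(x_n)}{\|\nabla p(x_n)\|^2},\qquad 0<\underline\rho\le\rho_n\le\overline\rho<4, \tag{4}$$

with the convention $\lambda_n=1$ if $\nabla p(x_n)=0$.

**Definition 2.1** The step sizes are *admissible* if there are $\underline\lambda>0$ and $\overline\rho\in(0,4)$ such that $\lambda_n\ge\underline\lambda$ and $\lambda_n\|\nabla p(x_n)\|^2\le\overline\rho\,p(x_n)$ for all $n$.

The step size (4) is admissible. So are its truncation at any positive constant and every fixed step size in $(0,2/L)$.

**Lemma 2.1** *Let $\{x_n\}$ be generated by (2) or (3) with admissible step sizes. Then $\{x_n\}$ is Fejér monotone with respect to $\Omega$, converges weakly to a point of $\Omega$, and satisfies*

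$$\sum_{n=0}^\infty\Bigl(\|x_{n+1}-x_n\|^2+\lambda_np(x_n)+\max_i d(x_n,C_i)^2\Bigr)\le K\,d(x_0,\Omega)^2, \tag{5}$$

*where $K$ depends only on $t$, $\overline\rho$ and $\min_i w_i$. Moreover, for every $y\in H_1$,*

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\frac{4\lambda_n}{4-\overline\rho}\,p(y)+\max_i d(y,C_i)^2 . \tag{6}$$

*Proof* For a nonempty closed convex set $C$, the decomposition $u-y=(u-P_Cu)+(P_Cu-P_Cy)+(P_Cy-y)$ gives

$$\langle u-P_Cu,u-y\rangle\ge d(u,C)^2-d(u,C)\,d(y,C).$$

Consequently,

$$\|P_Cu-y\|^2\le\|u-y\|^2-d(u,C)^2+2d(u,C)\,d(y,C),$$

$$\langle\nabla p(x),x-y\rangle\ge2p(x)-2\sqrt{p(x)p(y)}.$$

Put $u_n=x_n-\lambda_n\nabla p(x_n)$, and write both schemes as $x_{n+1}=\sum_iw_i^nP_{C_i}u_n$. Let

$$\sigma_n=(4-\overline\rho)\lambda_np(x_n)+\sum_iw_i^n\,d(u_n,C_i)^2 .$$

The two inequalities above, admissibility and the convexity of $\|\cdot\|^2$ yield

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\sigma_n+4\lambda_n\sqrt{p(x_n)p(y)}+2\sum_iw_i^n\,d(u_n,C_i)\,d(y,C_i). \tag{7}$$

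Completing squares gives (6). For $y\in\Omega$, inequality (7) gives Fejér monotonicity and $\sum_n\sigma_n\le d(x_0,\Omega)^2$.

Next, $\|x_n-u_n\|^2\le\overline\rho\,\sigma_n/(4-\overline\rho)$ and $\|x_{n+1}-u_n\|^2\le\sigma_n$. For each $n$ and $i$ there is $k\in[n,n+t)$ with $w_i^k\ge\underline w$, where $\underline w=1$ for (2) and $\underline w=\min_iw_i$ for (3). Hence

$$d(x_n,C_i)\le\sum_{l=n}^{k-1}\|x_{l+1}-x_l\|+\|x_k-u_k\|+\sqrt{\sigma_k/\underline w}.$$

Squaring and summing proves (5). By (5) and weak lower semicontinuity, every weak cluster point lies in $\Omega$. A Fejér monotone sequence with this property converges weakly [12, Theorem 5.5]. □

We now introduce the means. *Weights* are numbers $a_n\ge0$ with $a_0>0$ and $S_n:=a_0+\dots+a_n\to\infty$. We put

$$\bar x_n=\frac1{S_n}\sum_{k=0}^na_kx_k,\qquad N_j=N_j(q)=\min\{n:S_n\ge q^j\}\quad(q>1,\ j\ge0).$$

Taking means preserves weak and strong limits. Time will be measured by one of two *clocks*,

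$$\phi_1(n)=n,\qquad\phi_2(n)=\lfloor\log_2(n+1)\rfloor .$$

**Definition 2.2** For a clock $\phi$, let $G_j(q)=1+\phi(N_{j+1})-\phi(N_j)$. The weights are

(i) *$\phi$-spread* if $\sum_j1/G_j(q)<\infty$ for every $q>1$;

(ii) *$\phi$-concentrated* if $\sup_jG_j(2)<\infty$.

**Definition 2.3** The *$\phi$-energy* of a sequence $\{x_n\}$ is

$$E_\phi(x)=\sum_{k=0}^\infty\omega_k^2,\qquad\text{where }\ \omega_k=\operatorname{diam}\{x_n:k\le\phi(n)\le k+1\}.$$

A *$\phi$-schedule* is a nondecreasing real sequence $b_n\to\infty$ of finite $\phi$-energy.

Thus $E_{\phi_1}(x)=\sum_n\|x_{n+1}-x_n\|^2$. For both clocks,

$$\|x_m-x_n\|\le\sum_{k=\phi(m)}^{\phi(n)}\omega_k\qquad(m\le n). \tag{8}$$

**Lemma 2.2** *Let $\{x_n\}$ be bounded, with $E_\phi(x)<\infty$.*

(i) *If the weights are not $\phi$-spread and $\bar x_n\to y$, then a subsequence of $\{x_n\}$ converges strongly to $y$.*

(ii) *If the weights are $\phi$-concentrated, then $x_n-\bar x_n\to0$.*

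*Proof* (i) Choose $q$ with $\sum_j1/G_j=\infty$, and let $D_j=\operatorname{diam}\{x_n:N_j\le n\le N_{j+1}\}$. By (8),

$$D_j^2\le G_j\sum_{k=\phi(N_j)}^{\phi(N_{j+1})}\omega_k^2 .$$

If $G_j=1$ infinitely often, then $D_j\to0$ along these $j$. Otherwise, apart from finitely many $j$, each $k$ occurs in at most two of these sums, so $\sum_jD_j^2/G_j<\infty$. In either case $\liminf_jD_j=0$.

For large $j$ put $\kappa_j=S_{N_j-1}/S_{N_{j+1}}\le1/q$. The point

$$\frac{\bar x_{N_{j+1}}-\kappa_j\bar x_{N_j-1}}{1-\kappa_j}$$

tends to $y$. It is a convex combination of the $x_n$ with $N_j\le n\le N_{j+1}$, so it lies within $D_j$ of $x_{N_j}$. This proves (i).

(ii) Take $q=2$ and fix $i\ge1$. For large $n$, choose $j$ with $2^j\le S_n<2^{j+1}$. The indices $k<N_{j-i}$ have total weight at most $2^{-i}S_n$. For $N_{j-i}\le k\le n$, inequality (8) bounds $\|x_k-x_n\|$ by a sum of at most $(i+1)\sup_jG_j$ terms $\omega_l$ with $l\ge\phi(N_{j-i})$. This bound tends to zero as $n\to\infty$. Hence $\limsup_n\|x_n-\bar x_n\|\le2^{-i}\operatorname{diam}\{x_n\}$, and $i$ is arbitrary. □

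For the converse we use the Gaussian curve of [7]. In $H=l_2$, let

$$v(s)=e^{-s^2/2}\Bigl(\frac{s^k}{\sqrt{k!}}\Bigr)_{k\ge0},\qquad\text{so that}\qquad\langle v(s),v(s')\rangle=e^{-(s-s')^2/2}. \tag{9}$$

Then $\|v(s)\|=1$, $\|v(s)-v(s')\|\le|s-s'|$, and $v(s)\rightharpoonup0$ as $s\to\infty$. Given a schedule $\{b_n\}$, we write $\bar v_n$ for the means of $\{v(b_n)\}$.

**Lemma 2.3** (i) *If the weights are $\phi$-spread, there is a $\phi$-schedule with $\bar v_n\to0$.*

(ii) *If the weights are not $\phi$-concentrated, there is a $\phi$-schedule with $v(b_n)-\bar v_n\not\to0$.*

(iii) *For any weights there is a $\phi$-schedule with $\limsup_n\|\bar v_n\|=1$.*

*Proof* In each case we take $b_n=\sum_{k<\phi(n)}\varepsilon_k$ with $\varepsilon_k\ge0$. Its $\phi$-energy is $\sum_k\varepsilon_k^2$.

(i) For $i\ge1$, put $q=1+1/i$ and $K_j=\phi(N_j(q))$. Choose $j_i$ such that $K_{j+1}>K_j$ for $j\ge j_i$ and

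$$i^2\sum_{j\ge j_i}\frac1{K_{j+1}-K_j}\le4^{-i}.$$

Let $\varepsilon_k^{(i)}=i/(K_{j+1}-K_j)$ if $K_j\le k<K_{j+1}$ with $j\ge j_i$, and let $\varepsilon_k^{(i)}=0$ otherwise. Then $\varepsilon=\sum_i\varepsilon^{(i)}\in l_2$. For each $i$ we have $b_{N_{j+1}}-b_{N_j}\ge i$ when $j\ge j_i$. In particular, $b_n\to\infty$.

Fix $i$, and let $k$ be so large that $q^{j-1}\le S_k<q^j$ with $j\ge j_i+2$. Then $N_{j-2}<N_{j-1}\le k<N_j$. The indices $l\in[k,N_{j+1})$ therefore have total weight at most $q^{j+1}-q^{j-2}\le(q^2-q^{-1})S_k$. For $l\ge N_{j+1}$ we have $b_l-b_k\ge i$. Thus, for $n\ge k$,

$$\sum_{l=k}^na_l\langle v(b_k),v(b_l)\rangle\le\bigl(q^2-q^{-1}+e^{-i^2/2}\bigr)S_n .$$

Multiply by $2a_k/S_n^2$ and sum over $k$. The finitely many omitted $k$ contribute $o(1)$, so

$$\limsup_n\|\bar v_n\|^2\le2\bigl(q^2-q^{-1}+e^{-i^2/2}\bigr).$$

The right side tends to zero as $i\to\infty$.

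(ii) Take $q=2$ and an infinite set $J$ of indices with $G_j\ge3$ and $\sum_{j\in J}1/(G_j-2)<\infty$. Let $\varepsilon_k=1/(G_j-2)$ if $\phi(N_j)\le k<\phi(N_{j+1})-1$ with $j\in J$, and let $\varepsilon_k=0$ otherwise. This defines a $\phi$-schedule.

For $j\in J$, put $m=N_j$ and $n=N_{j+1}-1$. Then $b_n-b_m\ge1$ and $\kappa:=S_m/S_n\in[1/2,1]$. Moreover,

$$\langle\bar v_n,v(b_n)\rangle\le\kappa\langle\bar v_m,v(b_n)\rangle+1-\kappa .$$

If $v(b_k)-\bar v_k\to0$, this gives $1\le1-\frac12(1-e^{-1/2})+o(1)$, a contradiction.

(iii) At stage $i\ge1$, append to $\{\varepsilon_k\}$ a run of $2^i$ terms equal to $2^{-i}$, followed by a run of zeros. Take the latter so long that, at its end, the indices with $b_n=i$ carry at least the fraction $1-1/i$ of the total weight. At that time, $\|\bar v_n\|\ge\langle\bar v_n,v(i)\rangle\ge1-1/i$. □

The last two lemmas will turn schedules into orbits.

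**Lemma 2.4** *Let $\Phi:H\to\mathbb R$ be continuous and convex, with epigraph $Q$. If $\Phi(y)\ge0$, $g\in\partial\Phi(y)$ and $x=y+\Phi(y)g$, then $P_Q(x,0)=(y,\Phi(y))$.*

*Proof* The vector $(x,0)-(y,\Phi(y))=\Phi(y)(g,-1)$ belongs to the normal cone of $Q$ at $(y,\Phi(y))$. □

**Lemma 2.5** *Let $\{b_n\}$ be a $\phi_1$-schedule, and let $0<\underline\theta\le\theta_n<1$. Put $F_0=1$ and $F_{n+1}=(1-\theta_n)F_n$. There are points $z_n\in H$ with $\ell_n:=\|z_n-z_{n+1}\|>0$, and a continuous convex function $f:H\to\mathbb R$ with $f(0)=0$, such that the following hold.*

(i) *$z_n-v(b_n)\to0$.*

(ii) *$f(z_n)=F_n$, and the vector*

$$g_n=\frac{F_n-F_{n+1}}{\ell_n^2}\,(z_n-z_{n+1})$$

*is a subgradient of $f$ at every point of the segment $[z_n,z_{n+1}]$. Also, $\|g_{n+1}\|\le\|g_n\|$.*

(iii) *If $\theta_n\equiv1/2$, then $1/8\le\ell_{n+1}/\ell_n\le6$.*

*Proof* Write $\varepsilon_n=b_{n+1}-b_n$. We may assume that

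$$\varepsilon_n\le\underline\theta/2\qquad\text{and}\qquad\varepsilon_{n+1}\le2\varepsilon_n . \tag{10}$$

To arrange this, first replace $b_n$ by $\max\{b_n,b_N\}$ with $N$ large. Then replace the resulting sequence by $\sum_{j\ge0}2^{-j-1}b_{n+j}$. Both operations preserve $\phi_1$-schedules and change $b_n$ by $o(1)$.

First, we construct the points. For $0<\delta<\xi\le1$, let

$$\Gamma(\delta,\xi)=\frac{1-e^{-\delta(\xi-\delta)}}{e^{\delta\xi}-1}.$$

Clearly $\Gamma\le1-\delta/\xi$. The concavity of $1-e^{-u}$ gives $\Gamma\ge(1-\delta/\xi)e^{-\delta\xi}\ge1-2\delta/\xi$.

Put $s_0=b_0-1$. Suppose that $s_n$ has been defined and $\xi_n:=b_n-s_n\in(0,1]$. By the intermediate value theorem, there is

$$\delta_n\in[\theta_n\xi_n/2,\ \theta_n\xi_n]\qquad\text{with}\qquad\Gamma(\delta_n,\xi_n)=1-\theta_n .$$

Set $s_{n+1}=s_n+\delta_n$. Then $s_{n+1}<b_n$, and

$$0<\xi_{n+1}=\xi_n-\delta_n+\varepsilon_n\le(1-\underline\theta/2)\xi_n+\varepsilon_n\le1 . \tag{11}$$

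Since $\varepsilon\in l_2$, iterating (11) and using Young's convolution inequality gives $\xi\in l_2$. Define

$$z_n=R_nv(s_n),\qquad R_{n+1}=R_ne^{-\delta_n\xi_n+\delta_n^2/2}.$$

As $\sum_n\delta_n\xi_n<\infty$, we can choose $R_0$ so that $R_n\downarrow1$. Then $\|z_n-v(b_n)\|\le R_n-1+\xi_n\to0$, which is (i).

Second, we construct $f$. By (9),

$$\langle z_n-z_{n+1},v(s)\rangle=R_ne^{-(s-s_n)^2/2}\bigl(1-e^{-\delta_n(b_n-s)}\bigr). \tag{12}$$

Taking $s=s_n$ and $s=s_{n+1}$, we get

$$\langle z_n-z_{n+1},z_n\rangle=R_n^2\bigl(1-e^{-\delta_n\xi_n}\bigr),\qquad\frac{\langle z_n-z_{n+1},z_{n+1}\rangle}{\langle z_n-z_{n+1},z_n\rangle}=\Gamma(\delta_n,\xi_n)=1-\theta_n .$$

Therefore

$$\ell_n^2=\theta_nR_n^2\bigl(1-e^{-\delta_n\xi_n}\bigr),\qquad\langle g_n,z_n\rangle=F_n,\qquad\langle g_n,z_{n+1}\rangle=F_{n+1}. \tag{13}$$

Let $\chi_n(s)=\langle g_n,v(s)\rangle$. By (12), this function is positive exactly for $s<b_n$, and there

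$$(\ln\chi_n)'(s)=s_n-s-\frac{\delta_n}{e^{\delta_n(b_n-s)}-1}.$$

Since $1/u-1\le1/(e^u-1)\le1/u$ for $u>0$, we obtain

$$s_n-s-\frac1{b_n-s}\le(\ln\chi_n)'(s)\le s_{n+1}-s-\frac1{b_n-s}.$$

As $b_{n+1}\ge b_n$, the quotient $\chi_{n+1}/\chi_n$ is nondecreasing on $(-\infty,b_n)$. By (13), it equals $1$ at $s_{n+1}$. Writing $\chi^+=\max\{\chi,0\}$, we conclude that

$$\chi_{n+1}\le\chi_n\ \text{ on }(-\infty,s_{n+1}],\qquad\chi_n^+\le\chi_{n+1}^+\ \text{ on }[s_{n+1},\infty).$$

Repeated use of the first inequality gives $\chi_m(s_n)\le\chi_n(s_n)$ for $m>n$. The second gives the same for $m<n$. Thus

$$\langle g_m,z_n\rangle\le F_n\qquad\text{for all }m,n. \tag{14}$$

In particular, $\langle g_n,z_{n+1}-z_{n+2}\rangle\ge F_{n+1}-F_{n+2}=\|g_{n+1}\|\ell_{n+1}$, so $\|g_{n+1}\|\le\|g_n\|$. The function $f=\sup_m\langle g_m,\cdot\rangle$ is therefore continuous and convex, with $f(0)=0$. By (13) and (14), it agrees with $\langle g_n,\cdot\rangle$ on $[z_n,z_{n+1}]$. This proves (ii).

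Finally, (13) and the bounds $u/2\le1-e^{-u}\le u$ on $[0,1]$ give

$$\tfrac12\theta_nR_n\xi_n\le\ell_n\le\theta_nR_n\xi_n .$$

If $\theta_n\equiv1/2$, then $1/2\le R_{n+1}/R_n\le1$ and $\xi_{n+1}\ge\xi_n/2$. Also $\xi_1\le\xi_0$, and for $n\ge1$ relations (10) and (11) give $\xi_{n+1}\le\xi_n+2\varepsilon_{n-1}\le3\xi_n$. These bounds imply (iii). □

## 3 Averaging the Cyclic and Simultaneous Iterations with Self-Adaptive Step Size

In this section we fix $t,r\ge1$, the numbers $\beta_j$ and $w_i$, and a sequence $\{\rho_n\}$ as in (4). By Lemma 2.1, every orbit has finite $\phi_1$-energy. First, we show that every speed allowed by this bound occurs.

**Theorem 3.1** *For every $\phi_1$-schedule $\{b_n\}$ there are a consistent MSSFP with $H_1=l_2$ and an initial point such that the schemes (2) and (3) with step size (4) generate a sequence satisfying $x_n-v(b_n)\to0$.*

*Proof* Apply Lemma 2.5 with $\theta_n=\rho_n/4$. Define $c>0$ by $16c^2\|g_0\|^2=\underline\rho$, and put

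$$\psi(u)=c\sup_m\,(2F_mu-F_m^2)=c\Bigl(u^2-\inf_m(u-F_m)^2\Bigr),\qquad\Phi=\psi\circ f .$$

The function $\psi$ is continuous, convex and nondecreasing, and $\psi(0)=0$. On $[(F_n+F_{n+1})/2,F_n]$ it equals $c(2F_nu-F_n^2)$.

Let $H_2=H\times\mathbb R$ and $Ax=(x,0)$. Let every $C_i$ be $H$ and every $Q_j$ be the epigraph $Q$ of $\Phi$. Then $0\in\Omega$. We show that the orbit of $x_0=z_0$ is $\{z_n\}$.

Suppose that $x_n=z_n$. We have $\Phi(z_n)=cF_n^2$, and $g:=2cF_ng_n$ is a subgradient of $\Phi$ at every point of the first half of $[z_n,z_{n+1}]$. The point

$$y=z_n-\frac{\Phi(z_n)}{1+\|g\|^2}\,g$$

lies on the ray from $z_n$ through $z_{n+1}$, and

$$\langle g_n,z_n-y\rangle\le2c^2F_n^3\|g_n\|^2\le\frac{\underline\rho\,F_n}8\le\frac{F_n-F_{n+1}}2 .$$

Hence $y$ lies on the first half of the segment. It follows that $\Phi(y)=\Phi(z_n)/(1+\|g\|^2)>0$ and $z_n=y+\Phi(y)g$. With $\beta=\sum_j\beta_j$, Lemma 2.4 gives

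$$\nabla p(z_n)=\beta\,\Phi(y)\,g,\qquad p(z_n)=\tfrac12\beta\,\Phi(y)^2\bigl(1+\|g\|^2\bigr).$$

Therefore

$$\lambda_n\nabla p(z_n)=\frac{\rho_n\Phi(z_n)}{2\|g\|^2}\,g=\frac{\rho_nF_n}{4\|g_n\|^2}\,g_n=z_n-z_{n+1}.$$

Thus $x_{n+1}=z_{n+1}$, and the assertion follows from Lemma 2.5(i). □

Second, we characterize the weights.

**Theorem 3.2** *Consider either of the schemes (2) and (3) with step size (4), and let $\{a_n\}$ be weights.*

(i) *There are a consistent MSSFP and an initial point for which $\{\bar x_n\}$ converges strongly and $\{x_n\}$ does not, if and only if*

$$\sum_{j=0}^\infty\frac1{1+N_{j+1}(q)-N_j(q)}<\infty\qquad\text{for every }q>1. \tag{15}$$

(ii) *We have $x_n-\bar x_n\to0$ for every consistent MSSFP and every initial point, if and only if $\sup_j\bigl(N_{j+1}(2)-N_j(2)\bigr)<\infty$.*

(iii) *There are always a consistent MSSFP and an initial point for which $\{\bar x_n\}$ does not converge strongly.*

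*Proof* The conditions in (i) and (ii) say that the weights are $\phi_1$-spread and $\phi_1$-concentrated, respectively.

By Lemma 2.1, every orbit is bounded, has finite $\phi_1$-energy and converges weakly to some $x^*\in\Omega$. Suppose that (15) fails and that $\{\bar x_n\}$ converges strongly. Its limit is $x^*$, so Lemma 2.2(i) gives a subsequence of $\{x_n\}$ converging strongly to $x^*$. By Fejér monotonicity, $x_n\to x^*$. This proves necessity in (i). Sufficiency in (ii) follows from Lemma 2.2(ii).

For the orbit in Theorem 3.1 we have $x_n\rightharpoonup0$, $\|x_n\|\to1$ and $\bar x_n-\bar v_n\to0$. Applying that theorem to the three schedules of Lemma 2.3 proves the remaining assertions. □

*Remark 3.1* Theorems 3.1 and 3.2 also hold for the relaxed schemes (33) and (42) of [4], under assumptions (A1) and (A2) of that paper and with $w_i>0$. Those schemes replace the sets by subgradient half-spaces containing them. The proof of (7) for $y\in\Omega$ applies to the half-spaces and gives Fejér monotonicity and finite $\phi_1$-energy. Weak convergence to a solution is [4, Theorems 4.1 and 4.2]. In the example of Theorem 3.1, describe $C_i$ by the zero function and $Q_j$ by $d(\cdot,Q)$. The half-space used at $Ax_n$ then supports $Q$ at $P_Q(Ax_n)$, so the orbit is unchanged.

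The weights above are prescribed in advance. Another common choice is to weight each iterate by its step size. When $t=1$, this choice never restores strong convergence.

**Proposition 3.1** *Let $t=1$, let the step sizes be admissible, and put $\tau_n=\sum_{k\le n}\lambda_k$. Then $x_n-\tau_n^{-1}\sum_{k\le n}\lambda_kx_k\to0$.*

*Proof* Fix $\eta\in(0,1/2)$. By (5), there is $N$ with $\sum_{k>N}\lambda_kp(x_k)\le\eta^3$. Let $n$ be so large that $\tau_N\le\eta\tau_n$, and let $m\le n$ be the first index with $\tau_m\ge2\eta\tau_n$. Since $\tau_m-\tau_N\ge\eta\tau_n$, some $l\in(N,m]$ satisfies $\tau_np(x_l)\le\eta^2$.

We have $x_l\in C_1$. Summing (6) with $y=x_l$ gives $\|x_k-x_l\|^2\le4\eta^2/(4-\overline\rho)$ for $m\le k\le n$. The indices $k<m$ have total weight less than $2\eta\tau_n$. As the orbit is bounded and $\eta$ is arbitrary, the assertion follows. □

## 4 Averaging the Cyclic and Simultaneous Iterations with Bounded Step Size

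With bounded step sizes, the orbits have finite energy on the logarithmic clock. We deduce this from the following lemma.

**Lemma 4.1** *Suppose that $e_l\ge0$ and $\|x_{n+1}-x_l\|^2\le\|x_n-x_l\|^2+e_l$ whenever $n\ge l$. Then $E_{\phi_2}(x)\le40\sum_le_l$.*

*Proof* Summation gives $\|x_n-x_l\|^2\le(n-l)e_l$. The set $I_k=\{n:\phi_2(n)=k\}$ has $2^k$ elements. For $k\ge1$, choose $l\in I_{k-1}$ with $e_l\le2^{1-k}\sum_{m\in I_{k-1}}e_m$. Every $n\in I_k\cup I_{k+1}$ satisfies $0\le n-l\le2^{k+2}$, so

$$\|x_n-x_l\|^2\le8\sum_{m\in I_{k-1}}e_m .$$

Hence $\omega_k^2\le32\sum_{m\in I_{k-1}}e_m$. Taking $l=0$ gives $\omega_0^2\le8e_0$, and it remains to sum over $k$. □

**Theorem 4.1** *We have $E_{\phi_2}(x)<\infty$ in each of the following cases.*

(a) *The sequence $\{x_n\}$ is generated by (2) or (3) for a consistent MSSFP, with admissible step sizes satisfying $\sup_n\lambda_n<\infty$.*

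(b) *We have $x_n=T^nx_0$, where $T=\operatorname{prox}_{f_t}\circ\dots\circ\operatorname{prox}_{f_1}$ has a fixed point and the $f_i$ are proper, lower semicontinuous and convex. In this case,*

$$E_{\phi_2}(x)\le40\,t^2\,d(x_0,\operatorname{Fix}T)^2 .$$

*Proof* (a) Let $\Lambda=\sup_n\lambda_n$. By (6), Lemma 4.1 applies with

$$e_l=\frac{4\Lambda}{4-\overline\rho}\,p(x_l)+\max_id(x_l,C_i)^2 .$$

These numbers are summable by (5), because $\lambda_l\ge\underline\lambda$.

(b) Let $c_0\in\operatorname{Fix}T$ and $c_i=\operatorname{prox}_{f_i}c_{i-1}$, so that $c_t=c_0$. Since $c_{i-1}-c_i\in\partial f_i(c_i)$, the function

$$\tilde f_i(u)=f_i(c_i+u)-f_i(c_i)-\langle c_{i-1}-c_i,u\rangle$$

is nonnegative and vanishes at $0$. Moreover, $\operatorname{prox}_{f_i}(c_{i-1}+u)=c_i+\operatorname{prox}_{\tilde f_i}u$. Passing to the sequence $\{x_n-c_0\}$, we may assume that $c_0=0$ and $f_i\ge0=f_i(0)$.

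Define

$$D_i(y)=\min_w\bigl(\|y-w\|^2+2f_i(w)\bigr)^{1/2}.$$

This is an infimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. For $u^+=\operatorname{prox}_{f_i}u$, we have $D_i(u)^2=\|u-u^+\|^2+2f_i(u^+)$ and $u-u^+\in\partial f_i(u^+)$. Hence, for all $y$ and $w$,

$$\begin{aligned}\|u^+-y\|^2&=\|u-y\|^2-\|u-u^+\|^2+2\langle u-u^+,y-u^+\rangle\\&\le\|u-y\|^2-D_i(u)^2+2f_i(w)+2D_i(u)\|y-w\| .\end{aligned}$$

Taking $y=w=0$ gives the first inequality below. Completing the square and minimizing over $w$ gives the second:

$$\|u^+\|^2\le\|u\|^2-D_i(u)^2,\qquad\|u^+-y\|^2\le\|u-y\|^2+D_i(y)^2 . \tag{16}$$

Thus Lemma 4.1 applies with $e_l=\sum_iD_i(x_l)^2$. Put $u_0=x_l$ and $u_k=\operatorname{prox}_{f_k}u_{k-1}$. Then

$$D_i(x_l)\le D_i(u_{i-1})+\sum_{k=1}^{i-1}\|u_k-u_{k-1}\|\le\sum_{k=1}^tD_k(u_{k-1}).$$

By (16) and the Cauchy–Schwarz inequality, $e_l\le t^2(\|x_l\|^2-\|x_{l+1}\|^2)$. Summing over $l$ and taking the infimum over the original point $c_0$ proves (b). □

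Next, we show that alternating projections already attain every speed allowed by Theorem 4.1.

**Theorem 4.2** *Let $C=l_2\times\{0\}\subset l_2\times\mathbb R$. For every $\phi_2$-schedule $\{b_n\}$ there are a closed convex set $Q\ni0$ and a point $x_0\in C$ such that $x_n=(P_CP_Q)^nx_0$ satisfies $x_n-(v(b_n),0)\to0$.*

*Proof* Put $B=2^{10}$ and $\tilde b_k=b_{B^{2k}}$. By (8), each increment of $\{\tilde b_k\}$ is at most a sum of 21 consecutive numbers $\omega_i$ associated with $\{b_n\}$, and each $\omega_i$ is used at most twice. Hence $\{\tilde b_k\}$ is a $\phi_1$-schedule. Apply Lemma 2.5 to it with $\theta_k\equiv1/2$, so that $F_k=2^{-k}$. We shall rescale the values of $f$ so that the orbit crosses each segment $[z_k,z_{k+1}]$ in a whole number of steps.

Let $\eta_k=B^{-k-1}\ell_k$ and $h_0=\eta_0$. Suppose that $h_k\in[\eta_k,2\eta_k]$ has been chosen. By Lemma 2.5(iii),

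$$\alpha:=\frac{h_k}{\ell_k}\in[B^{-k-1},2B^{-k-1}],\qquad\kappa_0:=\frac{\eta_{k+1}}{h_k}\in\Bigl[\frac1{16B},\frac6B\Bigr].$$

For $\kappa\in[\kappa_0,2\kappa_0]$, consider

$$M(\kappa)=\frac{\ln(1/\kappa)}{\ln\bigl(1+(1-\kappa)^2\alpha^2\bigr)}.$$

On this interval, $4\le\ln(1/\kappa)\le10$ and $(1-\kappa)^{-2}+\alpha^2\le1.03$. Since $1/u\le1/\ln(1+u)\le1/u+1$ for $u>0$, we get

$$\ln(1/\kappa)\le\alpha^2M(\kappa)\le1.03\ln(1/\kappa). \tag{17}$$

It follows that $\alpha^2\bigl(M(\kappa_0)-M(2\kappa_0)\bigr)\ge\ln2-0.3>\alpha^2$. By continuity, $M$ takes an integer value $M_k$ at some $\kappa\in[\kappa_0,2\kappa_0]$.

Put $h_{k+1}=\kappa h_k\in[\eta_{k+1},2\eta_{k+1}]$ and $\gamma_k=(h_k-h_{k+1})/\ell_k$. By construction and (17),

$$h_{k+1}=h_k(1+\gamma_k^2)^{-M_k}\le h_k/4,\qquad B^{2k+2}\le M_k\le11B^{2k+2}. \tag{18}$$

Let $\psi$ vanish on $(-\infty,0]$, interpolate the points $(2^{-k},h_k)$ linearly on $(0,1]$, and continue with its last slope on $[1,\infty)$. By (18), the slopes $2^{k+1}(h_k-h_{k+1})$ are positive and decrease with $k$, and $h_k\to0$. Thus $\psi$ is continuous, nondecreasing and convex. Let $Q$ be the epigraph of $\Phi=\psi\circ f$. It contains $0$.

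The vector $g=2^{k+1}(h_k-h_{k+1})g_k$ has norm $\gamma_k$ and is a subgradient of $\Phi$ along $[z_k,z_{k+1}]$. For $0\le i\le M_k$, let $y_i$ be the point of this segment with $\Phi(y_i)=h_k(1+\gamma_k^2)^{-i}$. Then $y_0=z_k$, $y_{M_k}=z_{k+1}$, and

$$y_i-y_{i+1}=\frac{\Phi(y_i)-\Phi(y_{i+1})}{\gamma_k^2}\,g=\Phi(y_{i+1})\,g .$$

By Lemma 2.4, $P_CP_Q(y_i,0)=(y_{i+1},0)$.

Start at $x_0=(z_0,0)$, and put $T_k=M_0+\dots+M_{k-1}$. If $k\ge1$ and $T_k\le n\le T_{k+1}$, then $x_n\in[z_k,z_{k+1}]\times\{0\}$. For such $n$, (18) gives $B^{2k}\le n\le B^{2k+4}$. Therefore

$$\|x_n-(v(b_n),0)\|\le\ell_k+\|z_k-v(\tilde b_k)\|+(\tilde b_{k+2}-\tilde b_k).$$

All three terms tend to zero, by Lemma 2.5(i) and because $\tilde b_{k+1}-\tilde b_k\to0$. □

The orbit in Theorem 4.2 is an orbit of both (2) and (3), with $A=I$, $C_i=C$, $Q_j=Q$ and the fixed step size $1/L$. It therefore belongs to both classes in Theorem 4.1.

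**Theorem 4.3** *Let $\mathcal B$ be the class of all sequences in case (a) of Theorem 4.1, or the class of all sequences in case (b). Let $\{a_n\}$ be weights.*

(i) *Some sequence in $\mathcal B$ has strongly convergent means without converging strongly, if and only if*

$$\sum_{j=0}^\infty\Bigl(1+\log_2\frac{1+N_{j+1}(q)}{1+N_j(q)}\Bigr)^{-1}<\infty\qquad\text{for every }q>1. \tag{19}$$

(ii) *Every sequence in $\mathcal B$ satisfies $x_n-\bar x_n\to0$, if and only if*

$$\sup_j\frac{1+N_{j+1}(2)}{1+N_j(2)}<\infty .$$

(iii) *Some sequence in $\mathcal B$ has means that do not converge strongly.*

*All the examples can be taken to be alternating projections between a hyperplane and a closed convex set that meets it.*

*Proof* The bracket in (19) and the number $G_j(q)$ for $\phi_2$ are both at least $1$, and they differ by less than $1$. Hence the conditions in (i) and (ii) say that the weights are $\phi_2$-spread and $\phi_2$-concentrated, respectively.

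Every sequence in $\mathcal B$ converges weakly to a point $x^*$ for which $\|x_n-x^*\|$ is nonincreasing. In case (a) this is Lemma 2.1. In case (b) it holds because $T$ is an averaged mapping with a fixed point [12]. Every sequence in $\mathcal B$ also has finite $\phi_2$-energy, by Theorem 4.1.

As in the proof of Theorem 3.2, Lemma 2.2 now gives necessity in (i) and sufficiency in (ii). The other assertions follow by applying Theorem 4.2 to the schedules of Lemma 2.3. □

*Remark 4.1* For arithmetic means, $1+N_j(2)=2^j$. Hence $x_n-\bar x_n\to0$ for every finite composition of proximal mappings with a fixed point. This includes the iterates of a cycle of projections onto sets with no common point, provided the cycle has a fixed point. The case of two mappings is due to Bauschke and Tung [8, Theorem 3.1].

*Remark 4.2* The step size (4) is bounded along each orbit if some $A\hat x$ is an interior point of every $Q_j$. Indeed, suppose that every $Q_j$ contains the closed ball of radius $\varepsilon$ about $A\hat x$. Then

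$$\|\nabla p(x)\|\,\|x-\hat x\|\ge\langle\nabla p(x),x-\hat x\rangle\ge\varepsilon\sum_j\beta_j\,d(Ax,Q_j)\ge\varepsilon\sqrt{2p(x)\min_j\beta_j}.$$

On such problems, the self-adaptive orbits of (2) and (3) fall under case (a) of Theorem 4.1.

## 5 Examples

Weak and strong convergence coincide in finite dimensions, so we illustrate the results by exact calculations. For each of the two step size classes, Theorems 3.2 and 4.3 divide the weights into three types.

- **Asymptotic:** $x_n-\bar x_n\to0$ on every consistent problem.
- **No gain:** this relation can fail, but $\{\bar x_n\}$ converges strongly only when $\{x_n\}$ does.
- **Gain:** on some consistent problem, $\{\bar x_n\}$ converges strongly and $\{x_n\}$ does not.

*Example 5.1* Let $S_n=\exp(n^\alpha)$ with $\alpha>0$. Then $N_j=\lceil(j\ln q)^{1/\alpha}\rceil$. For $\phi_1$, the numbers $G_j$ are comparable to $1+j^{1/\alpha-1}$. They are bounded exactly when $\alpha\ge1$, and their reciprocals are summable exactly when $\alpha<1/2$. For $\phi_2$, they are always bounded.

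*Example 5.2* Let $S_n=\exp\bigl((\ln(n+1))^\alpha\bigr)$ with $0<\alpha\le1$. The case $\alpha=1$ gives the arithmetic means. Here $1+N_j=\lceil\exp((j\ln q)^{1/\alpha})\rceil$. For $\phi_1$, the numbers $G_j$ grow at least geometrically. For $\phi_2$, they are comparable to $1+j^{1/\alpha-1}$.

*Example 5.3* For the logarithmic means, $a_n=1/(n+1)$, we have $\ln(1+N_j)=q^j+O(1)$. These weights are spread for both clocks.

**Table 1** The effect of averaging on the schemes (2) and (3)

| Total weight $S_n$ | Self-adaptive step size | Bounded admissible step sizes |
|---|---|---|
| $\exp(n^\alpha)$, $\alpha\ge1$ | Asymptotic | Asymptotic |
| $\exp(n^\alpha)$, $1/2\le\alpha<1$ | No gain | Asymptotic |
| $\exp(n^\alpha)$, $0<\alpha<1/2$ | Gain | Asymptotic |
| $n+1$ (arithmetic means) | Gain | Asymptotic |
| $\exp((\ln(n+1))^\alpha)$, $1/2\le\alpha<1$ | Gain | No gain |
| $\exp((\ln(n+1))^\alpha)$, $0<\alpha<1/2$ | Gain | Gain |
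| $\sum_{k\le n}1/(k+1)$ (logarithmic means) | Gain | Gain |

## 6 Conclusions

We have characterized the prescribed weights for which averaging can restore strong convergence of the cyclic and simultaneous methods on some consistent MSSFP. The criterion is (15) for the self-adaptive step size and (19) for the class of bounded admissible step sizes. Arithmetic means satisfy the first and fail the second, and no prescribed weights succeed on all problems.

The self-adaptive criterion is sharp for each sequence $\{\rho_n\}$ allowed in (4). The bounded criterion is sharp for the class as a whole. Its examples use the step size $1/L$, and we have not constructed them for every other value of $\lambda_nL$. Weights that depend on the orbit were treated only for step size weights with $t=1$.
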